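# A discrete maximum principle for regional nonlocal problems in one dimension: positive inverses without diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear finite elements for a regional nonlocal operator on a uniformly meshed interval lead to a Toeplitz-plus-tridiagonal stiffness matrix. For long-range kernels this matrix has large positive off-diagonal entries, so the theory of M-matrices does not apply. We prove that its inverse is nevertheless entrywise positive, for every nonnegative nonincreasing kernel with finite nonzero second moment and every uniform mesh with at least three cells. Neighboring entries in a column of the inverse differ by a factor less than 12, independently of the kernel and the mesh size. Under the same assumptions, the strong discrete maximum principle holds with arbitrary endpoint values. Examples show that inverse positivity can fail for the Toeplitz part alone, for nonmonotone kernels, and on nonuniform meshes.

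**Key words.** nonlocal problems, regional fractional Laplacian, discrete maximum principle, inverse-positive matrix, Toeplitz-plus-tridiagonal system

## 1. Introduction

Nonlocal diffusion equations appear in population dynamics, peridynamics and the theory of jump processes [1, 7]. If jumps out of the domain are suppressed, the operator is called regional. The main example is the regional fractional Laplacian [3]. These operators obey a maximum principle, and one would like their discretizations to obey it too.

Difference-quadrature schemes with positive weights have this property by construction [8, 15]. For Galerkin methods the usual argument needs an M-matrix [2, 6]. Liu, Sheng, Wang and Yuan [11] studied linear elements for the one-dimensional integral fractional Laplacian of order $\alpha$ on uniform meshes. Their analysis gives the maximum principle for $\alpha>\alpha_0\approx0.469$, and this is the range recorded in the recent work [10].

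Chen, Ekström and Serra-Capizzano [5] studied the regional stiffness matrices in connection with multigrid. For the kernel $r^{-1-\alpha}$ with $1<\alpha<2$, they proved strict diagonal dominance with negative off-diagonal entries. For the constant kernel and $N$ cells, they obtained a multiple of

$$B=N\,\mathrm{tridiag}\left(\tfrac16,\tfrac23,\tfrac16\right)-ee^T,\qquad e=(1,\dots,1)^T. \tag{1.1}$$

The first off-diagonal of $B$ is positive for $N\ge7$, and its ratio to the diagonal tends to $1/4$. The known criteria that allow positive entries require them to be small [4] or to be dominated by two-step paths of negative entries [12, 16]. In (1.1) these paths contribute less than $3/2$, while the positive entry is $N/6-1$.

We ask whether the maximum principle is really lost together with diagonal dominance. On a uniformly meshed interval it is not lost for any nonincreasing kernel with finite nonzero second moment (Theorems 5.1 and 5.2). This covers $r^{-1-\alpha}$ for all $-1\le\alpha<2$, its tempered and truncated versions, Gaussian kernels, and every ratio of horizon to mesh size. To our knowledge, the maximum principle for these unmodified Galerkin systems was previously available only in the M-matrix range.

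The proof starts from the observation in [5] that $e$ has very small energy for (1.1). We turn this into a Harnack inequality by testing with a modified reciprocal of the solution. Testing with $1/u$ goes back to Moser [13]; see [9] for nonlocal equations. The concluding continuity argument is also classical [14]. The new part is an estimate that absorbs the positive matrix entries, with the same test function for all kernels.

Section 2 introduces the scheme and the test functions. Sections 3 and 4 prove the estimate for short and long interaction ranges. The maximum principle follows in Section 5. Section 6 contains examples, and Section 7 concludes the paper.

## 2. Preliminaries: numerical scheme

### 2.1. Discretization scheme: a Toeplitz-plus-tridiagonal system

On $\Omega=(0,b)$ consider

$$\mathrm{p.v.}\int_\Omega[u(x)-u(y)]J(|x-y|)\,dy=f(x). \tag{2.1}$$

We assume that

$$J:(0,b)\to[0,\infty)\ \text{is nonincreasing},\qquad 0<\int_0^b r^2J(r)\,dr<\infty. \tag{2.2}$$

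The associated bilinear form is

$$a(u,v)=\frac12\int_\Omega\int_\Omega[u(x)-u(y)][v(x)-v(y)]J(|x-y|)\,dy\,dx .$$

Let $\phi_0,\dots,\phi_N$ be the hat functions of the uniform mesh with $N\ge3$ cells. They span $S^h$, and $\phi_1,\dots,\phi_{N-1}$ span $S_0^h$. We identify functions with their nodal values. Put

$$a_{ij}=a(\phi_i,\phi_j),\qquad A_h=(a_{ij})_{i,j=1}^{N-1}.$$

Since $J>0$ near zero, only constants have zero energy, and $A_h$ is positive definite. Rescaling preserves (2.2), so we take $h=1$ and $b=N$.

By monotonicity, $J(r)=\nu((r,N])$ almost everywhere, for a nonzero measure $\nu\ge0$ on $(0,N]$ with $\int\delta^3d\nu<\infty$. Hence, on $S^h$,

$$a=\int a^\delta\,d\nu(\delta),\qquad a^\delta(u,v)=\int_0^\delta\!\int_0^{N-r}[u(x+r)-u(x)][v(x+r)-v(x)]\,dx\,dr. \tag{2.3}$$

The entries of $a^\delta$ are

$$a^\delta_{ij}=\int_\Omega\kappa\,\phi_i\phi_j-C_{ij},\qquad C_{ij}=\iint_{|x-y|<\delta}\phi_i(x)\phi_j(y)\,dy\,dx, \tag{2.4}$$

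where $\kappa(x)=\min(x,\delta)+\min(N-x,\delta)$ is concave. The first term is tridiagonal, and the second is Toeplitz on the interior nodes. If $\beta$ is the centered cubic B-spline, then

$$C_{i,i+1}=\int_0^\delta[\beta(1-r)+\beta(1+r)]\,dr,\qquad 1\le i\le N-2. \tag{2.5}$$

### 2.2. A Harnack cone and its test functions

Let $\mathcal K$ be the open cone of $u\in S_0^h$ with positive interior values such that

$$u_i<12u_j\quad(1\le i,j\le N-1,\ |i-j|=1),\qquad \frac{u_i}{u_{i-1}}+\frac{u_i}{u_{i+1}}<16\quad(2\le i\le N-2).$$

A nonzero $u\in\overline{\mathcal K}$ has positive interior values and satisfies the corresponding weak inequalities. For such $u$ we use three types of test function $v\in S^h$.

- **Type I.** For some $2\le p\le N-2$, the ratios $\rho_\pm=u_p/u_{p\pm1}$ satisfy $\rho_-+\rho_+=16$ or $\max\rho_\pm=12$. Put $\mathcal Z=\{0,p,N\}$, $W=[p-1,p+1]$, and $v=0$ on $\mathcal Z$.
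- **Type II.** We have $u_1=12u_2$. Put $\mathcal Z=\{0,1,N\}$, $W=[0,2]$, and $v=0$ on $\mathcal Z$.
- **Type III.** There is no further condition on $u$. Put $\mathcal Z=\{0,N\}$, $W=[0,1]$, $v_0=8/u_1$, and $v_N=0$.

In every case $v_i=1/u_i$ for $i\notin\mathcal Z$. We call $W$ the *window*. Up to the reflection $x\mapsto N-x$, every nonzero boundary point of $\mathcal K$ admits a test function of type I or II. Sections 3 and 4 prove that, for all $0<\delta\le N$,

$$a^\delta(u,v)<0\ \text{ for types I and II},\qquad a^\delta(u,v)\le0\ \text{ for type III}. \tag{2.6}$$

Define

$$\psi=\sum_{i\in\mathcal Z}\phi_i,\qquad \chi=1-\psi,\qquad \Phi_{ij}=u_iv_j+u_jv_i-2\chi_i\chi_j .$$

Then $\Phi_{ii}=0$ and $\Phi_{ij}\ge0$, because $\Phi_{ij}=u_i/u_j+u_j/u_i-2$ for $i,j\notin\mathcal Z$. For a cell $T=[i,i+1]$ write $\Phi_T=\Phi_{i,i+1}$. On the window cells, from left to right, $\Phi_T$ equals $\rho_-,\rho_+$ in type I, $0,12$ in type II, and $8$ in type III.

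**Lemma 2.1.** *If $c$ is a symmetric bilinear form on $S^h$ with $c(1,\cdot)=0$, then*

$$c(u,v)=c(\psi,\psi)+\sum_{0\le i<j\le N}c(\phi_i,\phi_j)\Phi_{ij}. \tag{2.7}$$

*Proof.* The row sums vanish, so $c(u,v)=-\sum_{i<j}c(\phi_i,\phi_j)(u_i-u_j)(v_i-v_j)$. Since $u_iv_i=\chi_i\in\{0,1\}$, we have $(u_i-u_j)(v_i-v_j)=(\psi_i-\psi_j)^2-\Phi_{ij}$. ∎

## 3. The estimate for $\delta\le2$: a diagonally dominant system

**Lemma 3.1.** *The inequalities (2.6) hold for $0<\delta\le2$.*

*Proof.* Let $1\le i\le N-2$. We use $\kappa\le2\delta$ and (2.5) for $a^\delta_{i,i+1}$, and we integrate (2.3) directly for the boundary entries. For $\delta\le1$ this gives

$$-a^\delta_{i,i+1}\ge\frac{\delta^3}3-\frac{\delta^4}6\ge\frac{\delta^3}6,\qquad -a^\delta_{01}=\frac{\delta^3}3-\frac{5\delta^4}{24}\ge\frac{\delta^3}8 .$$

For $\delta=1+t$ with $0\le t\le1$, it gives

$$\begin{aligned}
-a^\delta_{i,i+1}&\ge\tfrac16+\tfrac t3-\tfrac{t^3}3+\tfrac{t^4}8\ge\tfrac16+\tfrac t8,\\
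-a^\delta_{01}&=\tfrac18+\tfrac t6-\tfrac{t^2}4+\tfrac{t^4}{24}\ge\tfrac18-\tfrac t{24},\\
-a^\delta_{02}&=\tfrac1{24}+\tfrac t6+\tfrac{t^2}4-\tfrac{t^4}{12}\ge\tfrac38t^2 .
\end{aligned}$$

By (2.4) and symmetry, all off-diagonal entries are therefore nonpositive. We may drop any terms of the sum in (2.7).

The integral $\int_0^{N-r}[\psi(x+r)-\psi(x)]^2dx$ is at most $r^2\|\psi'\|_{L^2}^2$. For $r\ge1$ it is also at most $\int_0^{N-1}\psi^2+\int_1^N\psi^2$.

In types I and II these bounds are at most $4r^2$ and $2$, and $\sum_{T\subset W}\Phi_T\ge12$. In the two ranges of $\delta$ we obtain, respectively,

$$a^\delta(u,v)\le\tfrac43\delta^3-2\delta^3<0,\qquad a^\delta(u,v)\le\tfrac43+2t-2-\tfrac32t<0 .$$

In type III the bounds are $2r^2$ and $2/3$. For $\delta\le1$ we get $a^\delta(u,v)\le\frac23\delta^3-\delta^3<0$. For $\delta=1+t$, put $\tau=u_2/u_1$. Then $\Phi_{01}=8$, $\Phi_{02}=8\tau$ and $\Phi_{12}\ge1/\tau-2$, so

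$$a^\delta(u,v)\le\tfrac23(1+t)-\left(1-\tfrac t3\right)-3t^2\tau-\tfrac16\left(\tfrac1\tau-2\right)=t-3t^2\tau-\frac1{6\tau}\le(1-\sqrt2)\,t\le0 .\qquad∎$$

## 4. The estimate for $\delta\ge2$: a non-diagonally dominant system

The cells $[0,1]$ and $[N-1,N]$ are the *end cells*. A cell is *regular* if neither of its nodes is in $\mathcal Z$. Every cell outside the window is regular or an end cell. We write $d(T,T')$ for the distance between the midpoints of two cells.

Let bars denote cell averages, and put

$$q_T=\Phi_T/6,\qquad z_T=(\bar u_T\bar v_T)^{1/2}=\left(\bar\chi_T^{\,2}+\Phi_T/4\right)^{1/2}.$$

A regular cell has $\Phi_T<12$, and hence

$$1\le z_T\le2,\qquad q_T=\tfrac23(z_T^2-1). \tag{4.1}$$

An end cell outside the window has $\Phi_T=0$ and $z_T=\bar\psi_T=1/2$.

Put $F_{ij}=\Phi_{ij}+2\psi_i\psi_j\ge0$ and

$$F(T,T')=\frac14\sum_{i\in T,\,j\in T'}F_{ij}=\bar u_T\bar v_{T'}+\bar u_{T'}\bar v_T-2+2\bar\psi_T+2\bar\psi_{T'} . \tag{4.2}$$

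The first two terms on the right sum to at least $2z_Tz_{T'}$. For $T=[i,i+1]$ let $\gamma_T=\int_T\kappa\,\phi_i\phi_{i+1}$. Then (2.4) and (2.7) give

$$-a^\delta(u,v)=\frac12\sum_{i,j=0}^NC_{ij}F_{ij}-\sum_T\gamma_T\Phi_T-\int_\Omega\kappa\,\psi^2. \tag{4.3}$$

### 4.1. Reduction to an integer range

The kernel couples some pairs of cells only partially. We replace it by an average of kernels that couple whole cells. Let $X$ be the sum of two independent random variables with density $2s$ on $(0,1)$, and define

$$n=\min\{\lceil\delta-X\rceil,\ N-1\}\in\{1,\dots,N-1\}.$$

**Lemma 4.1.** *For integers $1\le m\le N-1$,*

$$\min\left(\delta-\tfrac12,m\right)-\mathbb E\min(n,m)\le\min\left\{\mathbb P(n<m),\ \tfrac38\mathbb P(n\le m)\right\}, \tag{4.4}$$

$$\min(\delta,m+1)\le\mathbb E\min(n,m)+1. \tag{4.5}$$

*Proof.* Truncation at $N-1$ does not change $\min(n,m)$ or the event $n<m$, and it can only enlarge the event $n\le m$. We therefore ignore it.

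Write $\delta=k+t$, with $k$ an integer and $0\le t<1$, and put $w=1-t$. Then $n\in\{k-1,k,k+1\}$, and integration gives

$$\mathbb P(n=k+1)=\frac{t^4}6,\qquad P:=\mathbb P(n=k-1)=2w^2-\frac43w^3+\frac16w^4. \tag{4.6}$$

Consequently,

$$\delta-\mathbb En=\tfrac56+\tfrac13t(1-t)(1-2t)\le\tfrac78 .$$

If $m<k$, both claims are immediate. If $m>k$, they follow from the last estimate and $\mathbb P(n<m)\ge5/6$.

Let $m=k$. Then (4.5) follows from $P\le w(2w-\frac76w^2)\le w$. The left side of (4.4) is $P-(\frac12-t)_+\le P$, so it remains to check that

$$\theta(t):=P-\left(\tfrac12-t\right)_++\tfrac1{16}t^4\le\tfrac38 .$$

On $[0,\frac12]$,

$$\theta(t)=\tfrac13+\tfrac13\left[t(1-t)(1-2t)+\tfrac12t^4\right]+\tfrac1{16}t^4\le\tfrac13+\tfrac13t\left(1-\tfrac32t\right)^2+\tfrac1{256}\le\tfrac13+\tfrac8{243}+\tfrac1{256}<\tfrac38 .$$

On $[\frac12,1]$ the function $\theta$ is convex, and $\theta(1)=1/16$. ∎

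For a regular cell or a window cell $T$, define

$$K_T=1+\sum_{\text{sides of }T}\big[\min(n,m)+\Delta(n,m)\big].$$

Here $m$ is the number of cells on the given side, a side with $m=0$ is omitted, and

$$\Delta(n,m)=\begin{cases}
\frac34-\frac12\mathbf 1_{n\ge m},&T\text{ regular},\\
\mathbf 1_{n<m},&T\subset W,\text{ type I or II},\ m\le2,\\
\frac38\mathbf 1_{n\le m},&T\subset W,\text{ type I or II},\ m\ge3,\\
\frac38,&T=W,\text{ type III}.
\end{cases}$$

In type I put $m_-=p-1$ and $m_+=N-p-1$. Define

$$\Lambda=\begin{cases}
\frac23\sum_\pm[\min(n,m_\pm)+1]+\frac23(n+\frac54),&\text{type I},\\
\frac53n+\frac83,&\text{type II},\\
\frac23(n+\frac54),&\text{type III}.
\end{cases}$$

Finally, with the first sum taken over ordered pairs, let

$$R(n)=\frac12\sum_{d(T,T')\le n}F(T,T')+\frac15\mathbf 1_{n=1}\sum_{T\subset[1,N-1]}\Phi_T-\sum_{T:\,\Phi_T>0}K_Tq_T-\Lambda. \tag{4.7}$$

**Lemma 4.2.** *For $2\le\delta\le N$ we have $-a^\delta(u,v)\ge\mathbb E R(n)$.*

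*Proof.* We estimate the three terms of (4.3).

(I) Split $C_{ij}$ into integrals over $T\times T'$ with $i\in T$ and $j\in T'$. If $d=d(T,T')\ge1$, then $|x-y|=d-1+s+s'$, where $s$ and $s'$ are measured from the facing endpoints. Each hat function has mass $1/2$ on its cell, with normalized density $2s$ or $2(1-s)$. The first density is stochastically larger. Hence each integral is at least

$$\tfrac14\mathbb P(d-1+X<\delta)=\tfrac14\mathbb P(n\ge d).$$

For $d=0$ it equals $1/4$. Since $F_{ij}\ge0$, this yields the first term of (4.7).

For adjacent interior nodes these lower bounds sum to $1-\frac14\mathbb P(n=1)$. By (2.5) and (4.6), the true value is

$$C_{i,i+1}=1-\tfrac1{24}(3-\delta)_+^4\ge1-\tfrac1{20}\mathbb P(n=1).$$

The difference yields the second term of (4.7).

(II) By Jensen's inequality, $6\gamma_T$ is at most the value of $\kappa$ at the midpoint of $T$. This value is $1+\sum_{\rm sides}\min(\delta-\frac12,m)$. For each choice of $\Delta$, the right side of (4.4) is at most $\mathbb E\Delta(n,m)$. For the first choice, use $\min(\frac38,x)\le\frac14+\frac x2$. Thus $6\gamma_T\le\mathbb EK_T$.

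(III) Jensen's inequality also gives

$$\int\kappa\phi_0^2=\int\kappa\phi_N^2\le\tfrac13\kappa\left(\tfrac14\right),\qquad \int\kappa\phi_p^2\le\tfrac23\kappa(p)=\tfrac23\sum_\pm\min(\delta,m_\pm+1).$$

In type II it gives $\int_W\kappa\psi^2\le\kappa(\frac12)+\frac13\kappa(\frac54)$. Now apply (4.5), which in particular implies $\kappa(x)\le x+\mathbb En+1$. We obtain $\int\kappa\psi^2\le\mathbb E\Lambda$. ∎

From now on, $n$ is a fixed integer with $1\le n\le N-1$.

### 4.2. The regular cells

In the first sum of (4.7), an unordered pair of distinct cells contributes $F(T,T')$. A cell paired with itself contributes $\frac12F(T,T)$.

We distribute the cost $K_Tq_T$ of a regular cell over the pairs containing it. If $d(T,T')\le n$, the *share* of $T$ in the pair is $\frac12q_T$ when $T'$ is an end cell, and $q_T$ otherwise. The share is increased by $\frac12q_T$ when $d(T,T')\le1$. These shares sum to $K_Tq_T$. The *surplus* of a pair is its contribution minus the shares of its regular cells.

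**Lemma 4.3.** *(1) Every pair without a window cell has nonnegative surplus. An end cell outside the window, paired with itself, has surplus $1/4$.*

*(2) Let $T'$ be a window cell with $\bar\psi_{T'}=1/2$ and $\Phi_{T'}=\rho\le12$. Let $T$ lie outside the window, with $2\le d(T,T')\le n$. If $T$ is an end cell, the surplus is at least $\frac12\sqrt{1+\rho}$. If $T$ is regular, it is at least*

$$\min\left\{\sqrt{1+\rho}-1,\ 2\sqrt{1+\rho}-3\right\}\ge\tfrac12+\tfrac\rho6-\tfrac38(4-\rho)_+ . \tag{4.8}$$

*Proof.* (1) A regular cell has $\frac12F(T,T)=\frac32q_T$. Adjacent cells satisfy $F(T,T')\ge\frac32(q_T+q_{T'})$, because $\Phi_T$ and $\Phi_{T'}$ both occur in (4.2).

For two regular cells, with values $z$ and $z'$, we have

$$F(T,T')-q_T-q_{T'}\ge\tfrac23\left(3zz'-1-z^2-z'^2\right)\ge0 .$$

Indeed, the middle expression is concave in each variable and nonnegative at the corners of $[1,2]^2$. For a regular cell and an end cell, $F\ge z-1\ge\frac12q_T$ by (4.1). The remaining claims follow directly from (4.2).

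(2) Here $z_{T'}=\frac12\sqrt{1+\rho}$, and (4.2) gives the bound for an end cell. For a regular cell, the surplus is at least $z\sqrt{1+\rho}-1-\frac23(z^2-1)$. Its minimum on $[1,2]$ is attained at an endpoint. The left side of (4.8) is concave in $\rho$, so it suffices to check (4.8) at $\rho=0,4,12$, where it holds. ∎

### 4.3. The window

Write $U=\int_Wu$, $V=\int_Wv$ and $F(T,W)=\sum_{T'\subset W}F(T,T')$. We say that $T$ *sees* the window if it is within distance $n$ of every window cell. Multiplying $u$ by a positive constant divides $v$ by that constant and changes none of the quantities $F$, $\Phi$, $z$.

**Lemma 4.4.** *In type I, $R(n)>0$.*

*Proof.* Put $\omega=16-\rho_--\rho_+\ge0$. Since $\rho_\pm\le12$, we have $\omega\ge(4-\rho_\pm)_+$. Moreover,

$$\Phi_{p-1,p+1}\ge2\omega,\qquad UV=1+\tfrac12(\rho_-+\rho_+)+\tfrac14\Phi_{p-1,p+1}\ge9. \tag{4.9}$$

The first inequality is trivial if $\omega=0$. Otherwise the ratios are $12$ and $\rho=4-\omega$, and the difference of its two sides is $(5\rho-12)^2/(12\rho)$.

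(I) *The case $n=1$.* The first two terms of (4.7) sum to at least

$$\tfrac{19}{20}\sum_{T\subset[1,N-1]}\Phi_T+\tfrac14\Phi_{p-1,p+1}+\tfrac32 ,$$

where $3/2$ comes from the terms $\psi_i\psi_j$. Regular cells have $K_T\le9/2$, and $\Lambda=25/6$. Writing $K_\pm$ for the values of $K_T$ on the window cells, we get

$$R(1)\ge\sum_\pm\left(\tfrac{19}{20}-\tfrac16K_\pm\right)\rho_\pm+\tfrac\omega2-\tfrac83 .$$

If both $K_\pm\le35/8$, this is at least $16\cdot\frac{53}{240}-\frac83>0$. The only other possibility is $N=5$, where the central cell has $K=5$ and the other window cell has $K=27/8$. Then $R(1)\ge12\cdot\frac7{60}+4\cdot\frac{31}{80}-\frac83>0$.

(II) *Cells that see the window, for $n\ge2$.* The pairs inside $W$ contribute $UV\ge9$. For $T$ outside $W$,

$$F(T,W)=\bar u_TV+\bar v_TU-2+4\bar\psi_T\ge6z_T-2+4\bar\psi_T. \tag{4.10}$$

An end cell that sees the window thus has surplus at least $3$ with it. A regular cell has total share at most $\frac52q_T$, and so has surplus at least $4$ by (4.1).

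One cell improves on these bounds by at least $1$. Take the cell adjacent to $W$ on the side with the larger ratio, and normalize $u=1$ at their common node. Then $V\le1$ and $U\ge9/V$. If this is an end cell, $F(T,W)=\frac12(U+V)\ge5$.

If it is regular, let $\tau$ be the value of $u$ at its other node. For $\tau\le9$,

$$F(T,W)+2\ge\frac{1+\tau}2\left(V+\frac9{V\tau}\right)\ge\frac{1+\tau}2\left(1+\frac9\tau\right).$$

Therefore

$$F(T,W)-\tfrac52q_T\ge\frac{23}6+\frac\tau{12}+\frac{49}{12\tau}\ge5 .$$

For $\tau\ge9$ we have $z=z_T\ge5/3$, and (4.10) gives

$$F(T,W)-\tfrac52q_T\ge5+\tfrac13(2-z)(5z-8)\ge5 .$$

(III) *One side of the window.* Fix a side with $m=m_\pm$ cells outside $W$. The last of them is an end cell, and the others are regular. Let $\rho$ and $\rho'$ be the values of $\Phi_T$ on the nearer and the farther window cell. Assign to this side the cost

$$D=\frac\rho6\big[1+\min(n,m)+\Delta(n,m)\big]+\frac{\rho'}6\big[\min(n,m+1)+\Delta(n,m+1)\big]+\frac23\big[\min(n,m)+1\big].$$

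Then $\sum_{T\subset W}K_Tq_T+\Lambda=D_-+D_++\frac23(n+\frac54)$.

Let $Y$ be $\frac92-D$ plus the lower bounds for the surpluses between the window and this side. We use the bounds $4$ and $3$ for cells that see the window, and Lemma 4.3(2) for a cell that reaches only the nearer window cell. The improvement in (II) adds $1$, and the two end cells add $\frac14$ each. Hence

$$R(n)\ge Y_-+Y_+-\tfrac23(n-1). \tag{4.11}$$

If $n\le m$, then $n-1$ regular cells see the window, and

$$D\le\tfrac{10}3n+\tfrac53+\tfrac\rho6-\tfrac38\omega .$$

For $n=m=2$ this bound improves by $\rho/16$, since $\Delta(2,2)=0$. There are four cases.

- If $n<m$, then (4.8) gives $Y\ge\frac23n-\frac23$.
- If $n=m$, then $Y\ge\frac23n-\frac76+\frac12\sqrt{1+\rho}-\frac\rho6$. By concavity in $\rho$, this is at least $\frac23n-\frac{41}{30}$, and at least $\frac23n-1$ when $\rho\le8$. For $n=2$, the improved bound on $D$ gives $Y\ge\frac23n-\frac23$.
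- If $n\ge m+2$, all $m$ cells see the window and $D\le\frac{10}3(m+1)$. Hence $Y\ge\frac23m+\frac16\ge\frac56$.
- If $n=m+1$, the previous bound on $D$ increases by $\frac{\rho'}6\Delta(n,n)$. This is zero for $n=2$ and at most $\frac34$ otherwise. Hence $Y\ge\frac23n-\frac12$ for $n=2$, and $Y\ge\frac23n-\frac54$ in general.

(IV) *Both sides.* Call a side short if $n\ge m+2$. If both sides are short, then $m_-+m_+=N-2\ge n-1$, and (4.11) gives $R(n)\ge\frac13$. If exactly one side is short, then

$$R(n)\ge\tfrac56-\tfrac{41}{30}+\tfrac23=\tfrac2{15}.$$

Suppose that neither side is short. For $n=2$ we get $R(n)\ge\frac23$. For $n\ge3$, one side has $\rho\le8$, so

$$R(n)\ge\tfrac23n+\tfrac23-\tfrac{41}{30}-\tfrac54\ge\tfrac1{20}.\qquad∎$$

**Lemma 4.5.** *In type II, $R(n)>0$. In type III, $R(n)\ge0$.*

*Proof.* (I) *Type II.* There are $m=N-2$ cells outside the window. The remaining cost after the regular cells have received their shares is

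$$D:=\sum_{T\subset W}K_Tq_T+\Lambda=2\big[2+\min(n,m)+\Delta(n,m)\big]+\tfrac53n+\tfrac83 .$$

For $n=1$, we argue as in part (I) of Lemma 4.4. The terms $\psi_i\psi_j$ now contribute at least $5/2$, and $D\le37/3$. Thus $R(1)\ge\frac{57}5+\frac52-\frac{37}3>0$.

Let $n\ge2$, and normalize $u_2=1$. Then $U=25/2$ and $V=1/2$. The pairs inside $W$ contribute $UV+2=33/4$, and the right end cell contributes $1/4$. For $T$ outside $W$,

$$F(T,W)=\bar u_TV+\bar v_TU-1+4\bar\psi_T\ge5z_T-1+4\bar\psi_T .$$

The share of a regular cell is at most $2q_T$, since $[0,1]$ is an end cell. Cells that see the window therefore have surplus at least $4$ if regular, and at least $7/2$ otherwise.

The adjacent cell improves on these bounds by at least $1$. If it is an end cell, $F(T,W)=15/2$. If it is regular and $\tau=u_3$, then

$$F(T,W)=\frac{11}2+\frac\tau4+\frac{25}{4\tau}\ge6+\frac{\Phi_T}4\ge5+2q_T .$$

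A cell that reaches only $[1,2]$ has surplus at least $3/2$, by Lemma 4.3(2). Adding these bounds gives

$$R(n)\ge(4n+7)-\left(\tfrac{11}3n+\tfrac{89}{12}\right)>0\qquad(2\le n\le m),$$

$$R(n)\ge(4n+5)-\left(\tfrac{11}3n+\tfrac{14}3\right)>0\qquad(n=m+1).$$

(II) *Type III.* Here $z_W=3/2$, so $W$ paired with itself contributes $9/4$. The right end cell contributes $1/4$. For $T\ne W$,

$$F(T,W)\ge3z_T-1+2\bar\psi_T .$$

A regular cell has share at most $q_T$, and hence surplus at least $2$. The right end cell has surplus at least $3/2$, if it is within range. For the adjacent cell $[1,2]$, with $\tau=u_2/u_1$,

$$F(T,W)-q_T=\frac{11}6+\frac{25\tau}{12}+\frac1{12\tau}\ge\frac83 .$$

The total surplus is at least $2n+\frac23-\frac12+\frac52=2n+\frac83$. The remaining cost is

$$K_Wq_W+\Lambda=\tfrac43\left(n+\tfrac{11}8\right)+\tfrac23\left(n+\tfrac54\right)=2n+\tfrac83 .\qquad∎$$

Lemmas 3.1, 4.2, 4.4 and 4.5 prove (2.6). The test functions do not depend on $\delta$, so we can integrate in (2.3). For every kernel satisfying (2.2),

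$$a(u,v)<0\ \text{ for types I and II},\qquad a(u,v)\le0\ \text{ for type III}. \tag{4.12}$$

## 5. The discrete maximum principle for (2.1)

**Theorem 5.1.** *Let $J$ satisfy (2.2), and let the mesh be uniform with $N\ge3$ cells. If $u\ne0$ and $A_hu\ge0$, then $u\in\mathcal K$. In particular, $G=A_h^{-1}$ is entrywise positive, and*

$$\frac1{12}<\frac{G_{i+1,j}}{G_{ij}}<12,\qquad 1\le i\le N-2,\quad1\le j\le N-1 .$$

*Proof.* Put $f=A_hu$, so that $f\ge0$ and $f\ne0$. Let $L=\mathrm{tridiag}(-1,2,-1)$ be the matrix of $\ell(u,v)=\int u'v'$. For test functions of types I and II, Lemma 2.1 gives $\ell(u,v)\le4-12<0$.

The matrices $A(s)=(1-s)A_h+sL$ are positive definite for $0\le s\le1$. Hence $u(s)=A(s)^{-1}f$ is a continuous path that avoids zero. The function $u(1)$ is concave and positive in $\Omega$, so its neighboring interior values have ratio at most $2$. Thus $u(1)\in\mathcal K$.

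Suppose that $u(s)\in\partial\mathcal K$ for some $s$. After a reflection if necessary, it has a test function $v\ge0$ of type I or II, which lies in $S_0^h$. By (4.12),

$$0\le v^Tf=(1-s)\,a(u(s),v)+s\,\ell(u(s),v)<0,$$

a contradiction. The path therefore stays in $\mathcal K$, and $u=u(0)\in\mathcal K$. Applying this to the columns of $G$ proves the last statement. ∎

**Theorem 5.2.** *Let $J$ satisfy (2.2), and let the mesh be uniform with $N\ge3$ cells. Suppose that $w\in S^h$ satisfies $a(w,\phi_i)\ge0$ for $1\le i\le N-1$. Then either $w$ is constant, or*

$$w_j>\min(w_0,w_N),\qquad1\le j\le N-1 .$$

*Proof.* Fix $j$, and let $g\in S_0^h$ be the $j$th column of $G$. By Theorem 5.1, $g\in\mathcal K$. Its test function $v$ of type III gives

$$0\ge a(g,v)=\frac1{g_j}+\frac8{g_1}\,a(g,\phi_0).$$

Hence $\eta:=-a(g,\phi_0)>0$. By reflection, $\eta':=-a(g,\phi_N)>0$.

Since $w-w_0\phi_0-w_N\phi_N\in S_0^h$, we have the usual Green representation (compare [6])

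$$w_j=\sum_{i=1}^{N-1}g_i\,a(w,\phi_i)+\eta w_0+\eta'w_N .$$

Applying it to the constant function $1$ shows that $\eta+\eta'=1$. Thus $w_j\ge\min(w_0,w_N)$. Equality forces $w_0=w_N$ and $a(w,\phi_i)=0$ for every interior $i$. The same representation then shows that $w$ is constant. ∎

**Corollary 5.3.** *Under the same assumptions, the smallest eigenvalue of $A_h$ is simple. It has an eigenvector in $\mathcal K$ that is symmetric about the midpoint of $\Omega$. The same holds for $A_hu=\lambda M_hu$, where $M_h$ is the mass matrix.*

*Proof.* Apply Perron's theorem to the positive matrices $G$ and $GM_h$. The Perron vector satisfies $A_hu\ge0$, so it lies in $\mathcal K$. Uniqueness and reflection give its symmetry. ∎

## 6. Examples

The following exact examples show the role of the assumptions.

**Example 6.1 (the Harnack constant).** For (1.1) with $N=4$, we have $B(3,1,2)^T=(8/3,0,0)^T$. The constant $12$ in Theorem 5.1 therefore cannot be lowered to $3$.

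**Example 6.2 (the Toeplitz part alone).** Allowing interactions with a zero exterior replaces $\kappa$ in (2.4) by $2\delta$ and gives a Toeplitz matrix. For $N=\delta=4$, its first row is $(13/3,1/3,-1)$. It is positive definite and its $(1,2)$ cofactor is $-16/9$, so its inverse has a negative entry.

The same happens for the integral fractional Laplacian of small order. For fixed $N\ge3$, its normalized stiffness matrix tends to $M_h$ as $\alpha\to0$, and $(M_h^{-1})_{12}<0$. In these cases it is the tridiagonal correction that makes the inverse positive.

**Example 6.3 (a nonmonotone kernel).** Take $N=b=7$ and $J=\varepsilon+\mathbf 1_{(5,7)}$. On $S_0^h$, the form of the second summand depends only on $u_1,u_2,u_5,u_6$. It is positive definite in these variables, because zero energy forces $u=0$ on $[0,2]\cup[5,7]$.

Taking a Schur complement and using (1.1), we find that the block of $\varepsilon A_h^{-1}$ on the nodes $3,4$ tends to

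$$\begin{pmatrix}11/3&1/6\\1/6&11/3\end{pmatrix}^{-1}\qquad(\varepsilon\to0).$$

Its off-diagonal entry is negative.

**Example 6.4 (a nonuniform mesh).** Take $J=1$ and five cells of lengths $1,\varepsilon,\varepsilon,\varepsilon,1$. Here $a(u,v)=b\int uv-\int u\int v$. The block on the nodes $1,4$ has a positive definite limit, and its coupling to the nodes $2,3$ is $O(\varepsilon)$. The Schur complement on the nodes $2,3$ is therefore

$$2\varepsilon\begin{pmatrix}2/3&1/6\\1/6&2/3\end{pmatrix}+O(\varepsilon^2).$$

Hence the $(2,3)$ entry of the inverse stiffness matrix is negative for small $\varepsilon$.

## 7. Conclusions

On a uniformly meshed interval, the standard linear finite element method for a regional nonlocal operator satisfies the strong discrete maximum principle for every kernel in the class (2.2). No mass lumping or restriction on the horizon is needed. In particular, the non-diagonally dominant matrices of [5] have positive inverses.

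The proof is one-dimensional: it uses that the boundary consists of two nodes, whose total cost can be offset by a single window. Two questions remain. The first is to find the best Harnack constant, which lies between $3$ and $12$. The second is to determine which nonuniform meshes preserve inverse positivity for all kernels satisfying (2.2).
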